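\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\kb}{\mathbf{k}}
\newcommand{\ob}{\mathbf{o}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
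\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\LARGE The Implicit Bias of Mini-batch Steepest Descent\\ without Momentum Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalized steepest descent, which includes SignSGD and Normalized-SGD, has a simple implicit bias at the two extreme batch sizes. It maximizes a margin with the full batch and averages normalized samples with batch size one. We ask what it selects in between, and prove that for every fixed batch size $b\ge2$ the answer cannot be computed from the data. The setting is two-class linear classification with the cross-entropy loss, zero initialization and random reshuffling. We construct a one-parameter family of separable rational datasets, all of the same size and dimension, on which the loss tends to zero and the iterates converge with high probability to one of two fixed directions. Deciding which one is the halting problem. This holds for entry-wise $p$-norms with $1<p\le\infty$, for all Schatten norms, and for every non-increasing, non-summable step size schedule below a given bound. For SignSGD the two directions can be nearly opposite. For Normalized-SGD, the decision problems that such a pair of limits can encode are exactly the limit-decidable ones. The proof turns two differently scaled samples that meet in a batch into a relay, and builds from relays a counter machine that runs forever in spite of the sampling noise.
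\end{abstract}

\section{Introduction}
On separable data many classifiers drive the training loss to zero, and the optimizer chooses among them. Theories of implicit bias describe this choice by a formula or an optimization problem that can be solved without running the optimizer. For linear models they have been very successful. Gradient descent and SGD find the $\ell_2$ max-margin direction \citep{soudry2018,nacson2019}, and full-batch steepest descent maximizes the margin in its own norm \citep{gunasekar2018,fan2025}.

\citet{li2026} studied the mini-batch version of normalized steepest descent, a family that contains SignSGD \citep{bernstein2018}, Normalized-SGD \citep{hazan2015} and Spectral-SGD. They showed that large momentum approximately restores the full-batch margin and that variance reduction restores it exactly. For the plain method they treated both ends of the range of batch sizes. At $b=n$ it maximizes the margin. At $b=1$, on their orthogonal scale-skewed data, it converges to a sum of normalized samples in which the scales of the samples play no role. From this mismatch they suggested that small batches may admit no unified theory, and they left the dynamics between the two ends uncharacterized.

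Two different formulas could still be special cases of a third. This leads to the following question.
\begin{center}
\emph{What replaces the batch-size-one formula at batch size two?}
\end{center}
We show that no computable rule does. The cause is the scale skew that is invisible at $b=1$. Late in training, a normalized step follows the sample of smallest margin in its batch. With two samples in a batch, their scales decide where this comparison switches, while their directions decide what the switch does. The two can be prescribed almost independently, so the dataset can serve as a program.

The paper makes four contributions.
\begin{itemize}
\item For every fixed $b\ge2$, the limit direction is uncomputable, even on datasets where the loss vanishes and the direction converges (Theorem~\ref{thm:main}). In particular, no computable margin or regularizer singles it out (Corollary~\ref{cor:undec}).
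\item The limit can encode any limit-decidable set. For Normalized-SGD, no other set can be encoded in this way (Proposition~\ref{prop:converse}).
\item We prove that the algorithm emulates an arbitrary network of relays (Theorem~\ref{thm:realize}), and that such networks compute for unbounded time under the errors that the emulation introduces (Theorem~\ref{thm:compute}).
\item For SignSGD, no algorithm can locate the limit to within any fixed acute angle (Proposition~\ref{prop:sign}).
\end{itemize}

\textbf{Notations.}
Vectors and matrices are bold, and $\w[i]$ is an entry of $\w$. We write $\e_i$ for a standard basis vector, $\one$ for the all-ones vector and $\one_I$ for the indicator vector of a set $I$. Further, $x_+=\max\{x,0\}$, and $\med$ is the median of three numbers. A function is \emph{piecewise linear} if it is built from homogeneous linear forms by linear combinations and maxima. An unmarked norm of a vector is the $\ell_\infty$ norm.

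\section{Related Work}
\textbf{Implicit Bias of Stochastic Steepest Descent.}
The closest work is \citet{li2026}. Besides the results above, it gives a two-point dataset that per-sample SignSGD fails to classify. \citet{baek2025} show that per-sample Adam departs from its full-batch bias, and describe a proxy for it by a data-dependent fixed point. Guarantees of near-maximal margin under large momentum appear in both papers and in \citet{kim2026}. \citet{gronich2026} treat momentum steepest descent on homogeneous networks. We know of no earlier result that either identifies the limit of the momentum-free method on general data for $1<b<n$ or shows it to be hard to identify.

\textbf{Limits of Implicit Regularization.}
\citet{dauber2020}, \citet{razin2020} and \citet{vardi2021} rule out classes of regularizers for stochastic convex optimization, matrix factorization and ReLU regression, respectively. Our result concerns separable linear classification, and it excludes every computable criterion, with arbitrary dependence on the training set.

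\textbf{Computational Power of Learning Dynamics.}
The nearest hardness result is due to \citet{chatziafratis2019}. They prove PSPACE-hardness of predicting the iterates of online gradient descent when the examples repeat in a designed order. In our setting the order is random, the object predicted is the limit direction, and the conclusion is undecidability. \citet{abbe2020} and \citet{welper2020} emulate algorithms by training specially built networks. \citet{sehra2021} prove an undecidability result in which the learning algorithm is part of the input. Here the model, loss and algorithm are standard, and only the data vary. \citet{andrade2022} prove that continuous-time replicator dynamics is Turing complete, and point to accumulating discretization error as the obstacle for its discrete counterpart. We have to control both that error and sampling noise over an infinite horizon.

\textbf{Analog Computation.}
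We borrow several classical ideas: counter machines \citep{minsky1967}, their simulation by piecewise linear maps and piecewise constant vector fields \citep{koiran1994,asarin1995}, clocked copying between continuous variables \citep{branicky1995}, and tracking by sliding modes \citep{utkin1977}. In a bounded state space, persistent noise reduces analog systems to finite automata \citep{maass1998}. Separable classification escapes this restriction because the weights outgrow the noise. We also use the equal power sums of \citet{prouhet1851} to cancel unwanted drift exactly.

\section{Preliminaries}
\paragraph{Problem Setup.}
We use the model of \citet{li2026} with two classes. The data are $\Dc=\{(\x_i,y_i)\}_{i=1}^n$ with $\x_i\in\R^d$ and $y_i\in\{1,2\}$, and the weights are $\W\in\R^{2\times d}$. Put $\z_i=\x_i$ if $y_i=1$ and $\z_i=-\x_i$ otherwise. Let $\w$ be the first row of $\W$ minus the second. The cross-entropy loss is
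\[
\Lc(\W)=\frac1n\sum_{i=1}^n\log\bigl(1+e^{-\langle\w,\z_i\rangle}\bigr),
\]
and $\langle\w,\z_i\rangle$ is the \emph{margin} of sample $i$.

\subsection{Optimization Algorithms}
\textbf{Mini-batch Steepest Descent.}
Let $n=mb$. Each epoch cuts a fresh uniform permutation of the samples into $m$ batches of size $b$. With $\Bc_t$ the batch of step $t$ and $\Lc_{\Bc_t}$ its average loss,
\begin{equation}\label{eq:alg}
\W_0=\mathbf 0,\qquad
\W_{t+1}=\W_t-\eta_t\argmax_{\|\boldsymbol\Delta\|\le1}\langle\nabla\Lc_{\Bc_t}(\W_t),\boldsymbol\Delta\rangle .
\end{equation}

\begin{assumption}\label{ass:norm}
The norm is an entry-wise $p$-norm with $1<p\le\infty$, or any Schatten norm. For the max-norm we use $\sign(0)=0$. For the spectral norm we use $\mathbf U\mathbf V^\top$ from the compact SVD.
\end{assumption}

\begin{assumption}\label{ass:step}
The step sizes are deterministic, positive and non-increasing, with $\eta_0\le\bar\eta$ and $\sum_t\eta_t=\infty$.
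\end{assumption}

Assumption~\ref{ass:step} covers $\eta_t=\bar\eta\,(t+1)^{-a}$ for all $a\in[0,1]$, including constant steps.

\textbf{Vector Form.}
Every batch gradient has the form $(1,-1)^\top\g^\top$. Hence $\W_t=\frac12(1,-1)^\top\w_t^\top$. After absorbing a factor $2^{1-1/p}$ into $\eta_t$ and $\bar\eta$, the update becomes
\begin{equation}\label{eq:vec}
\w_{t+1}=\w_t+\eta_t\phi(\g_t),\qquad
\g_t=\sum_{i\in\Bc_t}q(\langle\w_t,\z_i\rangle)\,\z_i,\qquad q(x)=\frac1{1+e^x}.
\end{equation}
Here $\phi=\sign$ for $p=\infty$. For $p<\infty$ with dual exponent $p^*$, we have $\phi(\g)=\sign(\g)\,|\g|^{p^*-1}/\|\g\|_{p^*}^{p^*-1}$ entry-wise. Since the gradient has rank one, every Schatten norm gives the case $p=2$. We write $S_t=\sum_{\tau<t}\eta_\tau$.

\textbf{Computability.}
A set $\Hc\subseteq\mathbb N$ is \emph{limit-decidable} if there is a computable $\mathrm{guess}(N,t)\in\{\text{yes},\text{no}\}$ that, for each $N$, correctly answers ``is $N\in\Hc$?'' for all large $t$. The halting set is limit-decidable and undecidable.

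\section{Main Results}
\subsection{Uncomputability of the Implicit Bias}\label{sec:main}
At $b=1$, the direction $\phi(\g_t)=\phi(\z_i)$ does not depend on $\w_t$, so $\w_t/S_t\to\frac1n\sum_i\phi(\z_i)$. Our main theorem shows what one more sample per batch can do. Proofs for this subsection are in Appendix~\ref{ap:main}.

\begin{theorem}[Implicit Bias at Batch Size $b\ge2$]\label{thm:main}
Fix a norm as in Assumption~\ref{ass:norm}, a batch size $b\ge2$, a bound $\bar\eta>0$, a failure probability $\rho\in(0,\frac12)$ and a limit-decidable set $\Hc$. There exist integers $d$, $n=mb$ and $N_0$, labels $y_i$, rational vectors $\x_i,\x_i',\x_{\rm test}$, and rational matrices $\bar\W_+,\bar\W_-$ that assign different labels to $\x_{\rm test}$, with the following property. For every $N\ge N_0$ and every schedule satisfying Assumption~\ref{ass:step}, run \eqref{eq:alg} on
\[
\Dc_N=\{(\x_i+2^{-N}\x_i',\;y_i)\}_{i=1}^n .
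\]
\begin{enumerate}
\item[(i)] The datasets $\Dc_N$ are linearly separable, with margin bounded below uniformly in $N$, and $\Lc(\W_t)\to0$ for every realization of the reshuffling.
\item[(ii)] With probability at least $1-\rho$,
\[
\lim_{t\to\infty}\frac{\W_t}{\|\W_t\|_F}=
\begin{cases}
\bar\W_+/\|\bar\W_+\|_F&\text{if }N\in\Hc,\\
\bar\W_-/\|\bar\W_-\|_F&\text{if }N\notin\Hc.
\end{cases}
\]
\end{enumerate}
\end{theorem}

These runs fit the data and converge in direction, so they have an implicit bias in the usual sense. The data are given exactly, and the two candidate limits depend neither on $N$ nor on the schedule.

\begin{corollary}\label{cor:undec}
Let $\Hc$ be the halting set.
\begin{enumerate}
\item[(a)] There is a fixed accuracy to which no algorithm, given $\Dc_N$, approximates the limit in (ii) for all $N$. No algorithm finds the limiting label of $\x_{\rm test}$ for all $N$.
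\item[(b)] Let $\mathcal R(\Dc,\W)$ be any score that is computable to arbitrary precision on rational inputs. For infinitely many $N$, the score $\mathcal R(\Dc_N,\cdot)$ fails to rank the selected one of $\bar\W_\pm$ strictly above the other.
\end{enumerate}
\end{corollary}

Part (b) proves a precise form of the suggestion of \citet{li2026}. Neither mini-batching nor normalization has this effect alone, since unnormalized SGD and the full-batch method both maximize a margin under their usual step size conditions. For Normalized-SGD, the class of sets in Theorem~\ref{thm:main} cannot be enlarged.

\begin{proposition}[Converse]\label{prop:converse}
Let $p=2$ and let the schedule be computable. Suppose that a computable sequence of separable rational datasets satisfies (ii) for a set $\Hc$, some $\rho<\frac12$, and rational $\bar\W_\pm$ of different directions. Then $\Hc$ is limit-decidable.
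\end{proposition}

\subsection{Mini-batches as Relays}\label{sec:relay}
Suppose that the margins are positive, far apart, and increasing in the index. A step then follows the first sample in its batch, and the mean direction is close to
\begin{equation}\label{eq:rank}
\sum_{j=1}^n\frac{\binom{n-j}{b-1}}{\binom nb}\,\phi(\z_j).
\end{equation}
For $b=1$ all weights are equal. For $b\ge2$ they are not, so when two neighboring margins cross, the mean direction jumps by a multiple of $\phi(\z_{j+1})-\phi(\z_j)$. The pair thus acts as a switch. It is an imperfect one. Noise blurs the threshold, and for $p<\infty$ a pair near a tie also pushes on the coordinates that it reads. The next definition allows for both defects.

\begin{definition}[Relay Network]\label{def:net}
A \emph{relay network} has variables $\vb=(v_1,\dots,v_D)$, a nonzero initial value $\vb^0\in\{0,\pm1\}^D$, an input $T$, and finitely many relays. A relay $c$ consists of an index $k_c$, a sign $\varsigma_c=\pm1$, an integer speed $g_c\ge1$, and a linear form $\ell_c$ in $T$ and the variables other than $v_{k_c}$. Its \emph{signal} is $\xi_c=\varsigma_c(\ell_c-v_{k_c})$. The coefficients of the forms are rational affine functions of a parameter $\alpha\in[0,1]$.

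Put $\epsilon(s)=\delta(1+s)^{3/4}$. A \emph{$(\kappa,\delta)$-run} is a Lipschitz path $(T(s),\vb(s))_{s\ge0}$ starting at $(0,\vb^0)$ such that, almost everywhere, $\frac12\le\dot T\le2$ and
\[
\dot\vb=\sum_c\bigl(\varsigma_c\tilde g_c\sigma_c\,\e_{k_c}+\rb_c\bigr),
\]
where
\begin{enumerate}
\item[(R1)] $|\tilde g_c/g_c-1|\le\kappa$;
\item[(R2)] $\sigma_c(s)\in[0,1]$, with $\sigma_c=1$ if $\xi_c>\epsilon(s)$ and $\sigma_c=0$ if $\xi_c<-\epsilon(s)$;
\item[(R3)] the \emph{leak} $\rb_c(s)$ is supported on the variables that occur in $\xi_c$, and $\|\rb_c\|\le\kappa\min\{\sigma_c,1-\sigma_c\}$.
\end{enumerate}
\end{definition}

We index the coordinates of $\R^{2D+1}$ by $0,1,1',\dots,D,D'$, and store $v_k$ as the difference between coordinates $k$ and $k'$.

\begin{theorem}[Emulation of Relay Networks]\label{thm:realize}
Fix $p\in(1,\infty]$, $b\ge2$, $\bar\eta$, $\rho$, a relay network, $\kappa\in(0,\frac18]$ and $\delta>0$. Let $d=2D+1$. There exist $\alpha_0,f>0$, points $\z_1,\dots,\z_n\in\R^d$ that are rational affine functions of $\alpha$, and a rational linear map $\Psi$ with $\Psi(T,\vb)[k]-\Psi(T,\vb)[k']=v_k$, such that the following holds for all $\alpha\in[0,\alpha_0]$ and all schedules satisfying Assumption~\ref{ass:step}.

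The numbers $\langle\one,\z_i\rangle$ are bounded below by a positive constant, and under \eqref{eq:vec} all margins surely tend to infinity. With probability at least $1-\rho$, there are a $(\kappa,\delta)$-run and times $s_t\to\infty$ such that
\[
\w_t=f\,\Psi\bigl(T(s_t),\vb(s_t)\bigr)+o(s_t).
\]
\end{theorem}

The proof is in Appendix~\ref{ap:realize}. Different pairs are placed at different scales, so that only the intended margins ever cross. Cyclically shifted copies of the samples make \eqref{eq:rank} an exact multiple of $\one$, so that an idle variable has no drift. A few samples of very small norm create a transient that loads $\vb^0$ from the zero initialization.

\subsection{Computation with Imperfect Relays}\label{sec:compute}
The remaining step is deterministic. Its proof is in Appendix~\ref{ap:compute}.

\begin{theorem}[Relay Networks Decide in the Limit]\label{thm:compute}
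For every limit-decidable $\Hc$ there are a relay network, constants $\kappa\in(0,\frac18]$ and $\delta>0$, and rational vectors $\vb^\pm$ with $v_1^\pm=\pm1$, with the following property. If $\alpha=2^{-N}$ with $N\ge1$, then every $(\kappa,\delta)$-run satisfies $\vb(s)/T(s)\to\vb^+$ when $N\in\Hc$, and $\vb(s)/T(s)\to\vb^-$ otherwise.
\end{theorem}

Three requirements shape the construction. First, the tolerance $\epsilon(s)$ is unbounded, so the machine repeatedly doubles the unit in which it stores its counters. Second, the direction must converge, so the doublings are rare enough that the memory has size $o(s)$. Third, a relay that lingers at its threshold leaks at a constant rate, which would erase the memory. We arrange that each relay touching the memory leaks only $\Oc(\epsilon)$ per machine step.

\subsection{Nearly Opposite Limits for SignSGD}\label{sec:sign}
The angle between $\bar\W_+$ and $\bar\W_-$ in our construction is fixed but small. For SignSGD it can be amplified; see Appendix~\ref{ap:sign}.

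\begin{proposition}\label{prop:sign}
For $p=\infty$, the angle between $\bar\W_+$ and $\bar\W_-$ in Theorem~\ref{thm:main} can be made arbitrarily close to $180^\circ$. Consequently, for no fixed $\vartheta<90^\circ$ can an algorithm always return a direction within angle $\vartheta$ of the limit.
\end{proposition}

\section{Conclusions and Limitations}
Sample averaging at $b=1$ and margin maximization at $b=n$ are not special cases of a computable rule. From batch size two on, normalized steepest descent on a separable convex problem can run an arbitrary program and record the result in its limit direction. A description of this regime must therefore restrict the data or be approximate. For SignSGD, even a coarse approximation of the direction is impossible in general.

\textbf{Limitations.}
The result is a worst-case one. The datasets are very large and have widely spread norms, and we make no claim about typical data. The sample size is chosen after $b$, so batches that contain a large fraction of the data are not covered. Neither is the entry-wise $1$-norm. For $p<\infty$ we do not know whether the two limits can be far apart. Finally, the success probability is arbitrarily close to one, but we do not prove an almost sure statement.

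\appendix

\section{Technical Lemmas}

\begin{lemma}[Tracking]\label{lem:track}
Let $x$ be Lipschitz on an interval starting at $s_0$, let $\epsilon\ge0$ be continuous and non-decreasing, and let $g\ge0$. If $\frac{d}{ds}|x|\le-g$ almost everywhere on $\{|x|>\epsilon\}$, then
$|x(s)|\le\max\{\epsilon(s),\,|x(s_0)|-g(s-s_0)\}$.
\end{lemma}
\begin{proof}
Integrate from the last time before $s$ at which $|x|\le\epsilon$, or from $s_0$ if there is none.
\end{proof}

\begin{lemma}[\citealp{prouhet1851}]\label{lem:prouhet}
For $0\le i<d^b$, let $\varkappa(i)$ be the sum of the base-$d$ digits of $i$, modulo $d$. For every polynomial $P$ of degree less than $b$, the sum $\sum_{i:\varkappa(i)=l}P(i)$ does not depend on $l$.
\end{lemma}
\begin{proof}
Let $\zeta\ne1$ be a $d$-th root of unity. The polynomial $\sum_i\zeta^{\varkappa(i)}x^i=\prod_{j<b}\sum_{a<d}\zeta^ax^{ad^j}$ vanishes to order at least $b$ at $x=1$. Hence $\sum_i\zeta^{\varkappa(i)}P(i)=0$. Fourier inversion on $\mathbb Z/d\mathbb Z$ gives the claim.
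\end{proof}

\section{Proof in Section~\ref{sec:main}}\label{ap:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:realize} to the network and constants of Theorem~\ref{thm:compute}, and take $N_0\ge1$ with $2^{-N_0}\le\alpha_0$. Choose alternating labels and the corresponding features $\pm\z_i$ at $\alpha=2^{-N}$. This gives (i). Since $T(s)\ge s/2$, with probability at least $1-\rho$ we have $\w_t/T(s_t)\to f\bar\w_\pm$, where $\bar\w_\pm=\Psi(1,\vb^\pm)$ and the sign is $+$ exactly when $N\in\Hc$. Take $\bar\W_\pm=\frac12(1,-1)^\top\bar\w_\pm^\top$ and $\x_{\rm test}=\e_1-\e_{1'}$. Then $\langle\bar\w_\pm,\x_{\rm test}\rangle=\pm1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:undec}]
The map $N\mapsto\Dc_N$ involves finitely many fixed rationals, so it is computable. The limiting label would decide $\Hc$. So would an approximation to within a third of the distance between the two directions. If (b) were false, we could decide $\Hc$ for all large $N$ by computing the two scores until their error intervals are disjoint.
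\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
A separating vector has positive inner product with every $\g_t$, and hence with $\w_t$ for $t\ge1$. No normalization therefore divides by zero, and $\W_t/\|\W_t\|_F$ is computable from $N$, $t$ and the shuffles. Take a computable continuous function $\chi$ from the unit sphere to $[-1,1]$ with values $\pm1$ at the directions of $\bar\W_\pm$. The expectation of $\chi(\W_t/\|\W_t\|_F)$ is a finite sum of computable reals. By Fatou's lemma, its $\liminf$ is at least $1-2\rho>0$ if $N\in\Hc$, and its $\limsup$ is at most $2\rho-1$ otherwise. Use the sign of a rational $1/t$-approximation as $\mathrm{guess}(N,t)$.
\end{proof}

\section{Proof in Section~\ref{sec:relay}}\label{ap:realize}
The parameters are fixed in this order: the gadgets of Lemma~\ref{lem:gadget}; a small $\delta'$; a large $A$; a large integer $F$; a large multiple $n$ of $b$, which determines a small rational $\theta>0$; a small $\alpha_0$; and last a small rational $\lambda>0$. Unsubscripted constants $C,c>0$ may depend on everything except $\lambda$, $\alpha$, the schedule and the shuffles. The network will be read off from a weight vector by
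\[
\mathsf R(\w)=f^{-1}\bigl(\theta\,\w[0],\ (\w[k]-\w[k'])_{k\le D}\bigr).
\]

\subsection{Gadgets}
A \emph{gadget} consists of a set $I$ of coordinates, a sign $\varsigma$, an integer speed, and a vector $\h\ne\mathbf 0$ that vanishes on $I$. Put $\ub=\one_I/|I|$. There are two kinds.
\begin{itemize}
\item A relay with index $k$ and form $a_0T+\sum_{j\ne k}a_jv_j$ gives a gadget with the same sign and speed, and
\[
I=\{k\},\qquad \h=\e_{k'}+a_0\theta\,\e_0+\sum_{j\neq k}a_j(\e_j-\e_{j'}).
\]
Thus $\varsigma\langle\h-\ub,\w\rangle$ is $f$ times the signal of the relay at $\mathsf R(\w)$.
\item If $p<\infty$, then for each $k$ and each sign we add a \emph{pinning} gadget with $I=\{k,k'\}$, $\h=\e_0$ and speed $g_*=2+\sum_{\text{relays}}g_c$. These control the directions that $\mathsf R$ does not see.
\end{itemize}
Each gadget has a rational parameter $\mu\in(0,1)$ and two points:
\begin{align*}
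p<\infty:&\qquad \z^\uparrow=(1-\mu)(\h+\mu\ub),&&\z^\downarrow=(1+\mu)(\h-\mu\ub);\\
p=\infty:&\qquad \z^\uparrow=\one-\ub-\mu(\h-\ub),&&\z^\downarrow=\one-\ub+\mu(\h-\ub).
\end{align*}
Let $(\z^{\rm off},\z^{\rm on})$ be $(\z^\downarrow,\z^\uparrow)$ if $\varsigma=1$, and $(\z^\uparrow,\z^\downarrow)$ otherwise. In all cases
\begin{equation}\label{eq:diff}
\z^{\rm off}-\z^{\rm on}=2\mu\varsigma(\h-\ub).
\end{equation}
At $\theta=0$ we have $\langle\one,\h\rangle=\langle\one,\ub\rangle=1$. The two points then have the same positive coordinate sum, which does not depend on $\alpha$.

\begin{lemma}[Response of a Gadget]\label{lem:gadget}
For every $\kappa'\in(0,1)$ one can choose $\bar\psi>0$ and the parameters $\mu$ so that the following holds for all small $\alpha$ and $\theta$. Each gadget $c$ has a number $\psi_c$ with $|\psi_c/\bar\psi-1|\le\kappa'$, and every nonzero nonnegative combination $\g$ of its two points satisfies
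\[
\phi(\g)=\phi(\z^{\rm off})+2\varsigma\psi_c\sigma\one_I+2\bar\psi\,\rb,\qquad
\sigma\in[0,1],\quad\|\rb\|\le\kappa'\min\{\sigma,1-\sigma\}.
\]
The vector $\rb$ is supported on the support of $\h$, and it is zero if $p=\infty$. Moreover $\sigma=0$ for $\g=\z^{\rm off}$ and $\sigma=1$ for $\g=\z^{\rm on}$.
\end{lemma}
\begin{proof}
For $p=\infty$ take $\mu\|\h\|<\frac12$. Then $\sign\z^\uparrow=\one$ and $\sign\z^\downarrow=\one-2\e_k$, and the claim holds with $\psi_c=\bar\psi=1$.

For $p<\infty$, the vector $\g$ is a positive multiple of $\h+\mu'\ub$ with $|\mu'|\le\mu$. The supports of $\h$ and $\ub$ are disjoint, so
\[
\phi(\g)=\psi\one_I+(1-|I||\psi|^p)^{1/p}\phi(\h),
\]
where $\psi$ is a continuous, odd, increasing function of $\mu'$. Let $\psi_c$ be its value at $\mu$. Given a small $\bar\psi$, choose a rational $\mu$ with $|\psi_c/\bar\psi-1|<\kappa'$ at $\alpha=\theta=0$. This inequality persists for small $\alpha$ and $\theta$. Set $\sigma=(\psi_c+\varsigma\psi)/(2\psi_c)$, so that $\psi_c-|\psi|=2\psi_c\min\{\sigma,1-\sigma\}$. By the mean value theorem, the coefficient of $\phi(\h)$ differs from its value at $|\psi|=\psi_c$ by $\Oc(\bar\psi^{p-1})(\psi_c-|\psi|)$. As $p>1$, a small enough $\bar\psi$ gives the bound on $\rb$.
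\end{proof}

We fix $\kappa'$ so that $\kappa'$ times the sum of all gadget speeds is at most $\kappa/2$.

\subsection{Data Construction}
Let $\mathsf C$ be a cyclic shift of the $d$ coordinates. Define
\[
\Kc=\{k':v^0_k=1\}\cup\{k:v^0_k=-1\},\qquad \z_*=4d\,\one_{\Kc^c}-2\,\one_\Kc .
\]
Since $0\notin\Kc$, we have $\langle\one,\z_*\rangle>2d$. The dataset is the following ordered list, divided into consecutive \emph{levels} $0,1,2,\dots$.
\begin{enumerate}
\item Level $0$ consists of $F$ copies of $\lambda\one$, followed by $\lambda\z_*$.
\item Next come the points $\mathsf C^{\varkappa(i)}\z_*$ for $1\le i<d^b$, each in its own level.
\item Each gadget of speed $g$ contributes $g$ consecutive copies of the list of pairs
\[
(\mathsf C^{\varkappa(i)}\z^{\rm off},\ \mathsf C^{\varkappa(i)}\z^{\rm on}),\qquad 0\le i<d^b .
\]
A pair with $\varkappa(i)=0$ is \emph{active}, and its two points form one level. Each point of any other pair forms its own level.
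\item Let $n_0$ be the number of points so far. The last level, the \emph{bulk}, consists of $n-n_0$ copies of $\one$.
\end{enumerate}
Finally, multiply each level $l\ge1$ by the positive rational that makes its coordinate sums equal to $2^l$ at $\theta=0$. Call the resulting points $\z_1,\dots,\z_n$. Put
\[
\pi=\frac{b(b-1)}{n(n-1)},\qquad\omega=2\bar\psi\pi d^{b-1},
\]
and choose a rational $\theta$ with $0.9\le\theta d^{-1/p}/\omega\le1.1$. Then $\theta\to0$ as $n\to\infty$. For large $n$, all $\langle\one,\z_j\rangle$ are therefore positive and bounded below uniformly in $\alpha$.

\begin{lemma}[Baseline]\label{lem:base}
For a uniform $b$-subset $\Bc$ of $\{1,\dots,n\}$, we have $\mathbb E\,\phi(\z_{\min\Bc})=\bar\phi\,\one$ for a scalar $\bar\phi$.
\end{lemma}
\begin{proof}
The expectation is \eqref{eq:rank}, whose weights are a polynomial in $j$ of degree $b-1$. The map $\phi$ ignores positive scaling and commutes with $\mathsf C$. Apart from multiples of $\one$, the list splits into families $(\mathsf C^{\varkappa(i)}\z)_{i<d^b}$, each occupying an arithmetic progression of positions. By Lemma~\ref{lem:prouhet}, such a family contributes a multiple of $\sum_{l<d}\mathsf C^l\phi(\z)$, which is a multiple of $\one$.
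\end{proof}

\subsection{Mean Dynamics}
\textbf{Margins.}
In each epoch at most $n_0$ batches contain a point outside the bulk. Every other step has direction $\phi(\one)=d^{-1/p}\one$. Monotonicity gives $\sum_{i:im<t}\eta_{im}\le\bar\eta+S_t/m$, so surely
\[
\|\w_t-S_td^{-1/p}\one\|\le2n_0(\bar\eta+S_t/m).
\]
Hence, whenever $S_t\ge m\bar\eta$,
\begin{equation}\label{eq:margins}
\langle\w_t,\z_j\rangle=(1+o_n(1))\,d^{-1/p}S_t\langle\one,\z_j\rangle\qquad\text{for all }j.
\end{equation}
Here $o_n(1)\to0$ as $n\to\infty$, uniformly in $t$, $\lambda$, $\alpha$, the schedule and the shuffles. In particular, all margins tend to infinity. For large $n$ and small $\lambda$, margins in different levels are ordered as the levels are, and they differ by at least $cS_t$.

\textbf{One Step.}
For an active pair $a$ in positions $j,j+1$, let $\Ec_a$ be the event that $\min\Bc_t=j$ and $j+1\in\Bc_t$. Its probability is
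\[
\pi_a=\binom{n-j-1}{b-2}\Big/\binom nb=(1-o_n(1))\,\pi\le\pi .
\]
Let $\Ec_0$ be the event that $\Bc_t$ contains $\lambda\z_*$ and a copy of $\lambda\one$. These events are disjoint. Outside them, all points of the lowest level that meets $\Bc_t$, among those in the batch, are equal.

We claim that for small $\lambda$ and $S_t\ge\lambda^{-1/2}$,
\begin{equation}\label{eq:step}
\phi(\g_t)=\phi(\z_{\min\Bc_t})+\sum_a1_{\Ec_a}\bigl(2\varsigma_a\psi_a\sigma_{a,t}\one_{I_a}+2\bar\psi\,\rb_{a,t}\bigr)+1_{\Ec_0}\bigl(\phi(\g_t)-\phi(\one)\bigr)+\ob_t,
\end{equation}
where $\|\ob_t\|\le Ce^{-c\sqrt{S_t}}$, the pair $(\sigma_{a,t},\rb_{a,t})$ obeys the bounds and support condition of Lemma~\ref{lem:gadget}, and
\begin{equation}\label{eq:sat}
\sigma_{a,t}=1\ \text{ if }\ \varsigma_a\langle\h_a-\ub_a,\w_t\rangle>\sqrt{S_t},\qquad
\sigma_{a,t}=0\ \text{ if }\ \varsigma_a\langle\h_a-\ub_a,\w_t\rangle<-\sqrt{S_t}.
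\end{equation}
To see this, note that $\frac12e^{-x}\le q(x)\le e^{-x}$ for $x\ge0$. Points in the lowest level cannot cancel, because their coordinate sums are positive. The higher levels therefore change $\g_t$ by a relative amount of at most $C\lambda^{-1}e^{-cS_t}$. In either case of \eqref{eq:sat}, identity \eqref{eq:diff} shows that one point of the pair has relative weight at most $2e^{-c\sqrt{S_t}}$. We discard these small terms and apply Lemma~\ref{lem:gadget}. For $p<\infty$ the error is as stated, since $\phi$ is H\"older continuous on the unit sphere. For $p=\infty$ the discarded terms change no sign, except possibly that of the single coordinate in $I_a$ when $\Ec_a$ holds and neither case of \eqref{eq:sat} applies. Any value of that coordinate corresponds to some $\sigma_{a,t}\in[0,1]$. This proves the claim.

\textbf{Averaging over Epochs.}
Let $\hat S_i=m\sum_{j<i}\eta_{jm}$. Define a continuous path $\hat\w(S)$ with $\hat\w(0)=\mathbf 0$ whose derivative on $[\hat S_i,\hat S_{i+1}]$ is
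\[
\frac1m\sum_{t=im}^{im+m-1}\mathbb E\bigl[\phi(\g_t)\mid\text{epochs before }i\bigr].
\]
Replacing every step size by the first one of its epoch costs at most $m\bar\eta$ in total, by telescoping. Thus $\w_{im}-\hat\w(\hat S_i)$ is a bounded term plus a martingale. The second moment of the martingale is at most $C\sum_{j<i}\eta_{jm}^2\le C\hat S_i$. By Doob's inequality, the probability that it exceeds $M2^{3l/4}$ while $\hat S_i\le2^l$ is at most $CM^{-2}2^{-l/2}$. Sum over $l\ge0$ and take $M$ large. With probability at least $1-\rho$, for all $t$ in every epoch $i$ and all $S\in[\hat S_i,\hat S_{i+1}]$,
\begin{equation}\label{eq:noise}
\|\w_t-\hat\w(S)\|\le C(1+S)^{3/4},\qquad|S_t-S|\le C .
\end{equation}
We work on this event from now on. An epoch moves the weights by at most $m\bar\eta$. So \eqref{eq:noise} also holds for the iterates that any other shuffle of epoch $i$ would have produced, and we may use it inside the conditional expectations.

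Given the earlier epochs, each $\Bc_t$ is a uniform $b$-subset. Averaging \eqref{eq:step} and using Lemma~\ref{lem:base}, we obtain for $S\ge2\lambda^{-1/2}$
\begin{equation}\label{eq:mean}
\hat\w'(S)=\bar\phi\,\one+\omega\sum_{\text{gadgets }c}\bigl(\varsigma_c\tilde g_c\sigma_c\one_{I_c}+\hat\rb_c\bigr)+\kb(S)+\ob(S).
\end{equation}
Here $\kb$ is the average of the $\Ec_0$ term, and $\int\|\ob\|\le C$. Gadget $c$ has $g_cd^{b-1}$ active pairs, so $\tilde g_c=2\psi_c\sum_{a\in c}\pi_a/\omega$ satisfies (R1) for large $n$. The number $\sigma_c$ is a weighted average of the $\sigma_{a,t}$. Concavity of $\min\{\sigma,1-\sigma\}$ gives
\begin{equation}\label{eq:leak}
\|\hat\rb_c\|\le g_c\kappa'\min\{\sigma_c,1-\sigma_c\}.
\end{equation}

\subsection{Loading the Initial State}
Let $c_1=d^{1-1/p}$ and $c_2=d^{-1/p}\langle\one,\z_*\rangle>2c_1$. Define
\[
\kb_\infty(\tau)=\phi\bigl(q(c_1\tau)\one+q(c_2\tau)\z_*\bigr)-\phi(\one).
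\]
The ratio $q(c_2\tau)/q(c_1\tau)$ decreases strictly from $1$ to $0$. So the argument of $\phi$ has a zero entry for only one $\tau$. The event $\Ec_0$ has probability $(1-o_n(1))F\pi\le F\pi$. Given $\Ec_0$, the batch contains exactly one copy of $\lambda\one$ with probability $1-o_n(1)$. By \eqref{eq:margins}, for every other $\tau>0$,
\begin{equation}\label{eq:kick}
\lim_{n\to\infty}\limsup_{\lambda\to0}\Bigl\|\frac{\kb(\tau/\lambda)}{F\pi}-\kb_\infty(\tau)\Bigr\|=0,
\end{equation}
uniformly in $\alpha$, the schedule and the shuffles.

The map $\phi$ is bounded, and it is Lipschitz near $\one$. By \eqref{eq:margins}, the margin of $\lambda\z_*$ exceeds that of $\lambda\one$ by at least $c_1\lambda S_t/2$. Hence, for large $n$, small $\lambda$ and $\tau\ge2\lambda^{1/2}$, both terms in \eqref{eq:kick} have norm at most $C_0e^{-c_0\tau}$. The constants $C_0,c_0>0$ depend only on $b$, $d$ and $p$.

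The vector $\kb_\infty(\tau)$ is constant on $\Kc$ and constant on $\Kc^c$. Its value on $\Kc$ is never the larger one, and it is strictly smaller for small $\tau$. Therefore
\[
\int_0^\infty\kb_\infty(\tau)\,d\tau=c_3\one-c_4\one_\Kc\qquad\text{with }c_4>0 .
\]
Set $f=c_4F\pi/\lambda$, and make the following choices.
\begin{itemize}
\item Choose $A$ with $\int_A^\infty C_0e^{-c_0\tau}d\tau\le c_4\delta'$. Then $\int_{A/\lambda}^\infty\|\kb\|\le\delta'f$.
\item Up to $S=A/\lambda$, the integral of the gadget terms in \eqref{eq:mean} and the quantity $\theta\hat\w[0]$ are at most $C_1\omega A/\lambda$, where $C_1$ depends only on the network. Since $\omega A/(\lambda f)=2\bar\psi d^{b-1}A/(c_4F)$, a large $F$ makes both at most $\delta'f$.
\item By \eqref{eq:kick} and dominated convergence, for large $n$ and then small $\lambda$, the integral of $\kb/f$ up to $A/\lambda$ is within $2\delta'$ of $(c_3/c_4)\one-\one_\Kc$.
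\end{itemize}
The range $S\le2\lambda^{-1/2}$ and the term $\ob$ contribute $o(f)$ as $\lambda\to0$. Multiples of $\one$ do not affect the differences $\w[k]-\w[k']$, and $-\one_\Kc$ contributes exactly $v_k^0$ to them. Thus
\begin{equation}\label{eq:init}
\|\mathsf R(\hat\w(A/\lambda))-(0,\vb^0)\|\le10\delta' .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:realize}}
\textbf{The Run.}
For $S\ge A/\lambda$ put $s=\omega(S-A/\lambda)/f$, and let $s_t$ correspond to $S_t$. Define
\[
T(s)=\theta\bigl(\hat\w(S)[0]-\hat\w(A/\lambda)[0]\bigr)/f .
\]
Since $\hat\w'[0]=d^{-1/p}+o_n(1)$, we have $\frac12\le\dot T\le2$. Define $\vb$ by $\vb(0)=\vb^0$, letting $\dot v_k$ be coordinate $k$ minus coordinate $k'$ of the sum over gadgets in \eqref{eq:mean}. Pinning gadgets contribute nothing to these differences. So $\dot\vb$ has the form required in Definition~\ref{def:net}, and (R3) follows from \eqref{eq:leak} and the support of $\h$.

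We have $1+S\le Cf(1+s)$. By \eqref{eq:noise}, \eqref{eq:init} and the bounds on the tails of $\kb$ and $\ob$,
\begin{equation}\label{eq:close}
\|\mathsf R(\w_t)-(T(s),\vb(s))\|\le13\delta'+Cf^{-1/4}(1+s)^{3/4}
\end{equation}
for all $t$ in the epoch that corresponds to $s$. Also $\sqrt{S_t}/f\le Cf^{-1/2}(1+s)^{1/2}$. Take $\delta'$ small in terms of $\delta$ and the coefficients of the signals. Then take $\lambda$ small, so that $f$ is large. Now $\xi_c>\epsilon(s)$ forces the first case of \eqref{eq:sat} throughout the epoch, and $\xi_c<-\epsilon(s)$ forces the second. This is (R2).

\textbf{The Remaining Coordinates.}
For $p=\infty$ there are no leaks, so $\hat\w[k']-\hat\w[0]$ has an integrable derivative and is bounded. In this case let $\Psi(T,\vb)$ have entries $T/\theta$, $T/\theta+v_k$ and $T/\theta$ in coordinates $0$, $k$ and $k'$.

For $p<\infty$, consider $x=\frac12(\hat\w[k]+\hat\w[k'])-\hat\w[0]$. If $|x|>C(1+S)^{3/4}$ with $C$ large, then by \eqref{eq:sat} and \eqref{eq:noise} the pinning gadget that reduces $|x|$ has $\sigma=1$, and the opposite one has $\sigma=0$. By \eqref{eq:mean}, for large $S$,
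\[
\frac{d|x|}{dS}\le\omega\Bigl(-\tfrac78g_*+\tfrac9{16}\sum_{\text{relays}}g_c+\kappa\Bigr)+o(1)\le-\omega .
\]
Lemma~\ref{lem:track} gives $x=\Oc(S^{3/4})$. In this case let $\Psi(T,\vb)$ have entries $T/\theta$, $T/\theta+v_k/2$ and $T/\theta-v_k/2$ in coordinates $0$, $k$ and $k'$.

In both cases, \eqref{eq:noise} and \eqref{eq:close} give $\w_t=f\Psi(T(s_t),\vb(s_t))+\Oc(s_t^{3/4})$. \qed

\section{Proof in Section~\ref{sec:compute}}\label{ap:compute}
We encode a machine as a piecewise linear map $\Phi$, build a network that applies $\Phi$ once per clock cycle, and add up the errors. Implied constants in this section do not depend on $N$, $\delta$ or the run.

\subsection{A Machine That Rescales Its Memory}
A counter machine has finitely many states and finitely many nonnegative integer counters. It can increment a counter, or test it for zero and decrement it if it is positive. Counter machines simulate Turing machines \citep{minsky1967}. So there is a counter machine $\mathcal M_0$ with states labeled yes or no that runs forever on input $N$, and whose label is eventually yes if $N\in\Hc$ and eventually no otherwise.

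We extend $\mathcal M_0$ to a machine $\mathcal M$ with a real accumulator $Y$ and three more kinds of instruction:
\begin{itemize}
\item add $\alpha$ or $-\alpha$ to $Y$;
\item test whether $Y\le\frac12$ or $Y\ge1$, used only when one of these holds;
\item halve all counters, used only when all of them are even and $Y=0$.
\end{itemize}
The machine $\mathcal M$ starts with all values zero and works in rounds $r=1,2,\dots$. Each counter has a private spare counter, used for copying and doubling one unit at a time. Round $r$ has three parts.
\begin{enumerate}
\item Increase a round counter to $r$, and add $\alpha$ to $Y$ a total of $r$ times. Check by repeated division whether $r$ is a power of two, and if so test $Y$. The first time that $Y\ge1$, we have $r=2^N$. At that time write $\log_2r$ into the input counter of $\mathcal M_0$ and switch $\mathcal M_0$ on. Finally, subtract $\alpha$ a total of $r$ times.
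\item If $\mathcal M_0$ is on, run one step of it. Increment a counter $A_+$ if its label is yes, and a counter $A_-$ if it is no.
\item Double every counter by moving it to its spare and back. Then halve all counters.
\end{enumerate}
Round $r$ takes $\Theta(r)$ instructions. All values in it are at most $2r$, and the round counter and its spare sum to at least $r-2$. The third part restores the counters, and its purpose is to double the unit of the encoding below.

Write a configuration as $\y=(1,\e_a,\text{counters},Y)$, where $a$ is the state and the leading entry has index $0$. A \emph{branch} $j$ is a state together with an outcome of its test, if it has one. Each branch acts by
\[
\y\mapsto(\y+\ab_j)/(1+\ab_j[0]),\qquad\|\ab_j\|\le2,
\]
with $\ab_j$ affine in $\alpha$. For a halving that leads from state $a$ to state $a'$, take $\ab_j=(1,2\e_{a'}-\e_a,\mathbf 0,0)$. Every other branch is a translation and has $\ab_j[0]=0$.

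For a vector $\X$ indexed like $\y$, let $\chi_i(\X)=\med(0,\,4\X[i]-\frac52\X[0],\,\X[0])$. If state $a$ has no test, give its branch the weight $\Omega_j=\chi_a$. If it tests entry $i$, give the upper outcome the weight $\min\{\chi_a,\chi_i\}$ and the lower outcome the weight $\min\{\chi_a,\X[0]-\chi_i\}$. Define
\[
\Phi(\X)=\X+\sum_j\Omega_j(\X)\,\ab_j .
\]
When $\X[0]>0$, we have $\chi_i=0$ for $\X[i]\le\frac58\X[0]$ and $\chi_i=\X[0]$ for $\X[i]\ge\frac78\X[0]$. Hence, if $\mathcal M$ takes branch $j$ from the configuration $\y$,
\begin{equation}\label{eq:phi}
\X[0]>0,\quad\|\X/\X[0]-\y\|\le\tfrac18\quad\Longrightarrow\quad\Phi(\X)=\X+\X[0]\,\ab_j .
\end{equation}
In this case $\|\X\|$ and $\|\Phi(\X)\|$ are both at least $\X[0]$ and differ by at most $2\X[0]$, so
\begin{equation}\label{eq:ratio}
\tfrac13\|\X\|\le\|\Phi(\X)\|\le3\|\X\| .
\end{equation}
Let $\zeta(\X)$ be the sum of the entries for $A_+$ and its spare, minus those for $A_-$ and its spare.

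\subsection{The Network}
\textbf{Registers.}
The \emph{registers} are variables of three types: the entries of $\X$, scratch registers, and two exports $R_U,R_Z$. Fix a straight-line program that computes $\Phi(\X)$ in scratch registers, writes $\|\Phi(\X)\|$ to $R_U$ and $\zeta(\Phi(\X))$ to $R_Z$, and copies $\Phi(\X)$ to $\X$. Its assignments have the form $R\leftarrow\max\{\ell,\ell'\}$, where $\ell,\ell'$ are linear forms in registers other than $R$ and the exports. Each scratch register is assigned before it is read. The coefficients are affine in $\alpha$.

Split each assignment into the operations $R\leftarrow\min\{R,\ell\}$, $R\leftarrow\max\{R,\ell\}$ and $R\leftarrow\max\{R,\ell'\}$. This gives $L$ operations in all. Operation $i$ has a target $R_i$, a form $\ell_i$, and a sign $\varsigma_i$, which is $+1$ for a maximum and $-1$ for a minimum. Choose $B\ge3$ so that, in an exact execution, each form has absolute value at most $B\|\X\|$ when it is used.

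\textbf{Control.}
There are five \emph{control} variables: a phase $P$, a switch $Q$, an amplitude $U$, a flag $Z$, and the output $V=v_1$. Choose an integer $B'\ge1$ so that $|\ell_i-R_i|$, $|R_U-U|$ and $|R_Z-Z|$ are at most $B'\nu$ whenever the registers, $U$ and $Z$ are at most $5B\nu$ in absolute value. Put $G=30LB'$ and $K=10G$, and let $G'$ be a large integer. Operation $i$ will be enabled when $Q>0$ and $P/U$ lies in $J_i=[\frac{2i-1}{8L},\frac{2i}{8L}]$. For this purpose define
\[
E_i=K\max\Bigl\{0,\ \tfrac{2i-1}{8L}U-P,\ P-\tfrac{2i}{8L}U\Bigr\}+K(-Q)_+ .
\]
The relays are listed below. A row with $\pm$ stands for one relay of each sign.
\[
\begin{array}{l|l|c}
\text{variable}&\text{intended signal}&\text{speed}\\\hline
P&\pm Q&1\\
Q&\pm\med(-U-Q,\ Q-P,\ U-Q)&G'\\
U&\pm(R_U-U)-KQ_+&G\\
Z&\pm(R_Z-Z)-KQ_+&G\\
V&\pm\med(-T-V,\ Z,\ T-V)&4\\
R_i\ \ (\text{operation }i,\text{ sign }\varsigma_i)&\varsigma_i(\ell_i-R_i)-E_i&G
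\end{array}
\]
Initially $\X$ is the starting configuration of $\mathcal M$, $U=Q=1$, $P=-1$, and the other registers and control variables are zero. We take $\kappa\le\frac18$ so small that the total leak into any variable is at most $\frac1{10}$.

\textbf{Gates.}
Each intended signal can be written as $\varsigma(\ell+\varphi-v)$, where $v$ is the driven variable, $\ell$ is linear in the other registers, and $\varphi$ is piecewise linear in $(T,P,Q,U,Z,V)$. Express each $\varphi$ as a linear form in finitely many \emph{gates} $\Gamma=\max\{\ell',\ell''\}$, where $\ell',\ell''$ are linear in these six quantities and in earlier gates. We allow $\ell'=\ell''$. Rescale each gate by a positive rational so that its initial value lies in $\{0,\pm1\}$.

Make each gate a variable with three relays. Two have signals $\pm(\ell'-\Gamma)$ and speed $g$. The third has signal $\ell''-\Gamma$ and speed $2g$. If $|\Gamma-\max\{\ell',\ell''\}|>\epsilon$, then $\Gamma$ moves toward the maximum at speed at least $2g\cdot\frac78-g\cdot\frac98-\frac1{10}\ge g/2$. Choose the gate speeds in order, with $g/2$ larger than the Lipschitz constants in time of $\ell'$ and $\ell''$. By Lemma~\ref{lem:track}, every gate stays within $\epsilon(s)$ of its maximum.

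Consequently there is $\bar\epsilon(s)=\Oc(\epsilon(s))$ such that each relay in the table is \emph{on} ($\sigma=1$) when its intended signal exceeds $\bar\epsilon$, and \emph{off} ($\sigma=0$) when that signal is below $-\bar\epsilon$. No gate reads a register. So the only leaks into registers come from the operations and, for the two exports, from the relays of $U$ and $Z$.

\subsection{One Clock Cycle}
Call a run \emph{ready} at time $s$ if, with $\nu=\|\X(s)\|>0$, each of $U,Q,-P$ is within $\nu/10$ of $\nu$, and $Z$ and all registers are at most $4B\nu$ in absolute value. Every run is ready at time $0$.

\begin{lemma}[One Cycle]\label{lem:cycle}
For large $G'$, and then small $\kappa$ and $c_*>0$, the following holds. Suppose that a run is ready at time $s$, that $\X=\X(s)$ satisfies \eqref{eq:ratio}, and that $\epsilon:=\epsilon(s+10\nu)\le c_*\nu$. Then the run is ready again at some time $s'\in[s+\nu,s+10\nu]$, and
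\[
\|\X(s')-\Phi(\X)\|=\Oc(\epsilon),\qquad|Z(s')-\zeta(\Phi(\X))|\le\nu/100 .
\]
On $[s,s']$, the registers and $P,Q,U,Z$ are $\Oc(\nu)$, and $Z$ stays within $\nu/100$ of the interval between $Z(s)$ and $\zeta(\Phi(\X))$.
\end{lemma}
\begin{proof}
Write $\bar\epsilon$ for $\bar\epsilon(s+10\nu)$. We argue up to the first time at which a register, $U$ or $Z$ exceeds $5B\nu$ in absolute value. The estimates below show that this does not happen before $s'$. Call a quantity \emph{small} if it is $\Oc(1/G'+\kappa+c_*)\,\nu$. While $|Q|>\bar\epsilon$, the phase $P$ moves in the direction $\sign Q$ at a speed in $[\frac34,\frac54]$.

\textbf{Step 1 (Upward sweep).}
While $Q\ge\nu/2$, the relays of $U$ and $Z$ are off. These two variables then change only through leaks, by a small amount. While $Q-P>\bar\epsilon$, the switch $Q$ is driven toward $U$ whenever $|Q-U|>\bar\epsilon$. By Lemma~\ref{lem:track}, we have $|Q-U|\le\bar\epsilon$ after a small time, and this persists until $P$ rises to $U-3\bar\epsilon$. Throughout this sweep, $Q,U\ge0.8\nu$.

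\textbf{Step 2 (The operations).}
Let slot $i$ be the part of the sweep in which $P/U$ is within $1/(16L)$ of $J_i$. The slots occur in order and have disjoint interiors. Outside slot $i$ we have $E_i\ge K\nu/(20L)>B'\nu+\bar\epsilon$, so operation $i$ is off. In slot $i$ it is therefore the only relay that affects a register. With $\Lambda=\varsigma_i(\ell_i-R_i)$ and small $\kappa$, conditions (R1) and (R3) give
\[
-2G\sigma\le\dot\Lambda\le-G\sigma/2 .
\]
We bound the leak in three periods.
\begin{itemize}
\item Before $P/U$ enters $J_i$, we have $\dot E_i\le-K/2$. The signal $\Lambda-E_i$ thus increases at rate at least $K/2-2G\ge1$, and it spends at most $2\bar\epsilon$ time in $[-\bar\epsilon,\bar\epsilon]$.
\item The ratio $P/U$ stays in $J_i$ for time at least $\nu/(14L)$, and there $E_i=0$. While $\Lambda>\bar\epsilon$ we have $\sigma=1$ and no leak. Since $G\nu/(28L)>B'\nu$, we reach $\Lambda\le\bar\epsilon$ before $P/U$ leaves $J_i$.
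\item From then on $\int\sigma\le4\bar\epsilon/G$, because $\dot\Lambda\le-G\sigma/2$ and the relay is off when $\Lambda<-\bar\epsilon$.
\end{itemize}
So $\int\min\{\sigma,1-\sigma\}=\Oc(\epsilon)$ over the slot, and all registers other than $R_i$ change by $\Oc(\epsilon)$. If $\Lambda$ starts below $-\bar\epsilon$, it does not change. Otherwise it ends in $[-\bar\epsilon,\bar\epsilon]$. In both cases operation $i$ is carried out with error $\Oc(\epsilon)$, and $R_i$ moves monotonically up to the same error. The operations are Lipschitz, so the whole program is carried out with error $\Oc(\epsilon)$.

\textbf{Step 3 (The turn).}
After $P=U-3\bar\epsilon$, and as long as $P-Q<2\bar\epsilon$, we still have $Q\ge\nu/2$. So $P$ keeps rising and $|\dot U|\le\frac1{10}$. Meanwhile $Q\le U+\bar\epsilon$. Hence $P-Q$ reaches $2\bar\epsilon$ within time $\Oc(\epsilon)$. The downward signal of $Q$ is at least $\min\{P-Q,U+Q\}$. From that moment $Q$ therefore falls at speed at least $G'/2$ until $Q\le-U+\bar\epsilon$. The turn takes a small time, in which $P$, $U$ and $Z$ move by small amounts. In particular $P\ge U/2$ during the turn, which keeps all operations off.

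\textbf{Step 4 (Downward sweep and second turn).}
Now $P$ falls. As in Step 1, and because $G'$ is much larger than $G$, we have $|Q+U|\le\bar\epsilon$ until $P=-U+3\bar\epsilon$. Since $Q_+=0$, the variables $U$ and $Z$ are driven toward $R_U$ and $R_Z$. The exports themselves move only by small leaks. By \eqref{eq:ratio}, $U\ge\nu/4$ throughout, so $E_i\ge K\nu/5$ and all operations stay off. By Lemma~\ref{lem:track}, $U$ and $Z$ come within $\bar\epsilon$ of their targets after time at most $2B'\nu/G\le\nu/15$, while $P$ is still positive, and they remain there.

The second turn is the mirror image of Step 3. Let $s'$ be its end. At that time $U$, $Q$ and $-P$ are within a small distance of $\|\Phi(\X)\|\ge\nu/3$, and $Z$ is within a small distance of $\zeta(\Phi(\X))$. Registers other than the exports have not moved since Step 2. All registers and $Z$ are at most $B\nu$ plus a small amount. So the run is ready at $s'$. The phase has traveled a distance between $1.7\nu$ and $7\nu$, which gives the bounds on $s'$.
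\end{proof}

\subsection{Proof of Theorem~\ref{thm:compute}}
\textbf{The Simulation Never Fails.}
Let $\y_0,\y_1,\dots$ be the configurations of $\mathcal M$. We show by induction that the run is ready at successive times $s_0=0,s_1,\dots$ given by Lemma~\ref{lem:cycle}, and that $\X_i=\X(s_i)$ satisfies
\begin{equation}\label{eq:ind}
\|\X_i/\X_i[0]-\y_i\|\le\tfrac18,\qquad 2^{r-2}\le\X_i[0]\le2^r,
\end{equation}
where $r$ is the round that contains instruction $i$. Initially $\X_0=\y_0$.

Assume \eqref{eq:ind} up to index $i$. Then $\nu_i=\|\X_i\|=\Theta(r2^r)$ and $s_i+10\nu_i=\Oc(r^22^r)$. The tolerance in cycle $i$ is therefore $\Oc(\delta r^22^{3r/4})$. For small $\delta$, Lemma~\ref{lem:cycle} applies. By \eqref{eq:phi}, with $j$ the current branch,
\[
\X_{i+1}=\X_i+\X_i[0]\,\ab_j+\Oc(\delta r^22^{3r/4}).
\]
The map $\y\mapsto(\y+\ab_j)/(1+\ab_j[0])$ is non-expansive. So the distance in \eqref{eq:ind} grows by at most $\Oc(\delta r^32^{-r/4})$. The unit $\X_i[0]$ is multiplied by $(1+\ab_j[0])(1+\Oc(\delta r^22^{-r/4}))$, and $\ab_j[0]=1$ exactly at the last instruction of each round. Round $r$ has $\Oc(r)$ cycles. Both accumulated errors are thus at most $\Oc(\delta)\sum_rr^42^{-r/4}=\Oc(\delta)$. A small $\delta$, independent of $N$, closes the induction.

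\textbf{The Limit.}
Suppose that $N\in\Hc$. Then $A_-$ is eventually no longer incremented, and $\zeta(\y_i)\ge r/2$ in all late rounds. By \eqref{eq:ind}, it follows that $\zeta(\Phi(\X_i))\ge r\X_i[0]/3\ge\nu_i/9$ for all large $i$. Since $\nu_{i-1}\ge\nu_i/4$, Lemma~\ref{lem:cycle} gives $Z\ge\nu_i/100>\bar\epsilon$ throughout every late cycle $i$. The output $V$ then rises at speed at least $3>\dot T$ when $V<T-\bar\epsilon$, and it falls when $V>T+\bar\epsilon$. Lemma~\ref{lem:track} yields $V/T\to1$. If $N\notin\Hc$, the same argument yields $V/T\to-1$.

In round $r$, the registers and $P,Q,U,Z$ are $\Oc(r2^r)$. The previous round alone lasted $\Omega(r^22^r)$. So all these variables are $o(T)$. Each gate is within $\Oc(\epsilon)=o(T)$ of a fixed, positively homogeneous, continuous function of $(T,P,Q,U,Z,V)$. Its ratio to $T$ therefore tends to the value of that function at $(1,0,0,0,0,\pm1)$, which is rational and independent of $\alpha$. These limits define $\vb^\pm$. \qed

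\section{Proof in Section~\ref{sec:sign}}\label{ap:sign}
Append $d'$ coordinates to the construction of Appendix~\ref{ap:realize}, and set them to zero outside the bulk. Split the bulk into two halves, equal up to rounding. Keeping the scale factor of the bulk, replace $\one$ in the two halves by
\[
\z^\pm=\Bigl(\one\mp\tfrac12(\e_1-\e_{1'}),\ \ \pm\frac{\theta}{100\,d'}\,\one\Bigr).
\]
On the original coordinates these points are positive and have coordinate sum $d$. The new coordinates add at most $\theta S_t/100$ to $|\langle\w_t,\z^\pm\rangle|$. So a batch inside the bulk still has direction $\one$ on the original coordinates, and \eqref{eq:margins} still holds with coordinate sums taken over those coordinates. These are the only properties of the bulk that Appendix~\ref{ap:realize} uses. Its conclusions therefore hold for the original coordinates, with parameters that do not depend on $d'$.

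There are no leaks for $p=\infty$, so \eqref{eq:mean} gives $\w_t[0]/S_t\to\bar\phi=1-o_n(1)$. The number $\bar\phi$ is rational and independent of $\alpha$. On the successful event, the original coordinates of $\w_t/S_t$ converge to $\theta\bar\phi\,\Psi(1,\vb^\pm)$. In particular, $(\w_t[1]-\w_t[1'])/S_t\to\pm\theta\bar\phi$.

If $N\in\Hc$, then eventually $\langle\w_t,\z^--\z^+\rangle\ge\theta S_t/4$. From some time on, each new coordinate therefore moves by $+\eta_t$ if the batch contains a copy of $\z^+$, by $-\eta_t$ if it contains $\z^-$ but not $\z^+$, and by $0$ otherwise. The mean of this sign is a rational $\beta_+=1-2^{1-b}+o_n(1)\ge\frac13$. Apply the martingale strong law over epochs, using $\sum_i\eta_{im}^2/\hat S_{i+1}^2<\infty$. It shows that the new coordinates of $\w_t/S_t$ tend to $\beta_+$ almost surely on the successful event. If $N\notin\Hc$, they tend in the same way to a rational $-\beta_-\le-\frac13$.

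The $d$ original coordinates of both limits lie in $[-1,1]$. Hence the cosine between the two limits tends to $-1$ as $d'\to\infty$. Once their angle exceeds $2\vartheta$, a direction within $\vartheta$ of the limit determines which limit occurs. Taking $\Hc$ to be the halting set proves the last claim. \qed

\end{document}
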